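# The cross-validated bandwidth in local likelihood density estimation near a parametric model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares cross-validation for the U- and C-versions of local likelihood density estimation, with a search that runs from vanishing bandwidths up to $h=\infty$. The model is smooth and satisfies a rank condition, and error is measured on a compact rectangle. Uniformly over a fixed neighbourhood of the model, we prove an oracle inequality with leading constant arbitrarily close to one. Within distance $O(n^{-1/2})$ of the model its remainder is $O_p(n^{-1})$. In that range, for the C-version and for the U-version with Gaussian kernel, the selected bandwidth converges in law without normalization. The limit is the almost surely unique minimizer of a process that is quadratic in a Brownian bridge. It has no finite atoms, and for the C-version it has an atom at infinity. For these estimators, this solves a problem posed by Park, Lee, Kim, Park and Eguchi (2006) and supplies cut-off values for the goodness-of-fit test they suggested.

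*Key words and phrases.* Cross-validation, goodness of fit, large bandwidth, local likelihood, oracle inequality.

## 1. Introduction

The local likelihood estimators of Copas (1995), Hjort and Jones (1996) and Loader (1996) fit a parametric density within a kernel window of width $h$. At $h=\infty$ they return the maximum likelihood fit, and for small $h$ they act as nonparametric smoothers. One procedure might therefore be accurate both when the model holds and when it fails. This requires that the data be able to find the right bandwidth.

Eguchi and Copas (1998) and Park, Lee, Kim, Park and Eguchi (2006) analysed deterministic bandwidths tending to infinity. Park, Kim and Jones (2002) analysed those tending to zero. The best choice depends on the unknown distance $\epsilon_n$ of the density from the model. For that reason Park et al. (2006, Section 4) recommended least squares cross-validation, and suggested rejecting the model when the selected bandwidth $\hat h$ is small. They left open the sampling distribution of $\hat h$, which the test requires.

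In this paper we determine the accuracy of the cross-validated estimator and the limit law of $\hat h$. We treat the exact, nonlinear, unscaled U- and C-estimators in any dimension $d$. The model must be smooth and satisfy a rank condition, as the full normal family does. The density must lie in a fixed neighbourhood of the model, and the integrated squared error (ISE) is taken over a compact rectangle. We first show that, for every $a>0$,
$$
\mathrm{ISE}(\hat h)\le(1+a)\inf_h\mathrm{ISE}(h)+O_p\{n^{-1}\log(2+n\epsilon_n^2)\}. \tag{1.1}
$$
Here $h$ ranges over $[h_n,\infty]$, where $h_n$ tends to zero polynomially. Thus the estimator is root-$n$ consistent under the model. Over the range stated in Corollary 1, it attains the minimax rate without knowledge of $\epsilon_n$.

Next let $\epsilon_n=O(n^{-1/2})$, and take a Gaussian kernel in the case of the U-version. Then $\hat h$ has a nondegenerate limit $H\in(0,\infty]$. Under the model, $\log\Pr(H\le h)\asymp-h^{-d}$ as $h\to0$. For the C-version, the probability that cross-validation returns exactly the maximum likelihood fit has a limit strictly between zero and one. The bootstrap test based on $\hat h$ is asymptotically exact at every level below $\Pr(H<\infty)$. If instead $n\epsilon_n^2\to\infty$, in a direction that no fixed bandwidth reproduces exactly, then $\hat h\to0$ and the test is consistent.

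The closest results known to us concern linear estimators. Hall (1983) and Stone (1984) proved that cross-validation is asymptotically optimal for kernel density estimators. Kneip (1994) obtained oracle bounds with a remainder of parametric order for ordered linear smoothers in regression. Eubank and Hart (1992) and Kim (2000) used the selected order of an orthogonal series to test fit; there the null theory reduces to a random walk. Hart and Wehrly (1992) proposed a selected kernel bandwidth as a test statistic in regression. For hazard estimation, Hjort (2026) notes that rates between the parametric and nonparametric ones are available near the model. In the present problem the estimator is nonlinear, the local information matrix degenerates as $h\to0$, and the linearized smoothers need not be symmetric or commute.

Section 2 gives the assumptions and a linearization that is uniform in $h$. Section 3 proves (1.1), and Section 4 derives the limit law. Section 5 treats the test and the transition to small bandwidths. Section 6 gives an example. Three technical lemmas are proved in the appendix.

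## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent with density $g$ on $\mathbb R^d$ and law $P$, which may depend on $n$. Let $P_n$ be the empirical measure and $P_{n,-i}$ its version without $X_i$. Write $\mu\phi=\int\phi\,d\mu$.

The model has densities $f_\theta$, laws $P_\theta$ and score $u=\partial_\theta\log f_\theta$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. Fix a compact set $\Theta_0\subset\operatorname{int}\Theta$ with nonempty interior.

Put $K_{x,h}(y)=K\{(y-x)/h\}$. For a probability measure $\mu$ with all moments finite, the local log-likelihood is
$$
\ell_{x,h}(\theta;\mu)=\mu(K_{x,h}\log f_\theta)+
\begin{cases}-P_\theta K_{x,h}&\text{(U-version)},\\ (1-\mu K_{x,h})\log(1-P_\theta K_{x,h})&\text{(C-version)}.\end{cases}
$$
At $h=\infty$ it is $\mu\log f_\theta$. In the class of Eguchi and Copas (1998), these versions correspond to $\xi\equiv1$ and $\xi(a,b)=(1-a)/(1-b)$. Let $F_h(x;\mu)$ be the value of $f_\theta(x)$ at a global maximizer over $\Theta$. The estimator is $\hat f_h=F_h(\cdot\,;P_n)$.

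**Assumptions.** The following hold throughout.

(A1) $K(z)=\kappa(|z|^2)$, where $\kappa\ge0$ is $C^\infty$ on $[0,\infty)$, $\kappa(0)=1$, and $\kappa'<0$ wherever $\kappa>0$. The function $\kappa$ and its derivatives decay faster than any power.

(A2) $\log f_\theta(y)$ is $C^\infty$ in $(y,\theta)$ for $y\in\mathbb R^d$ and $\theta$ near $\Theta$. It and each of its derivatives are bounded by a polynomial in $|y|$, uniformly on $\Theta$. Also $f_\theta\le G$ on $\Theta$, where $G$ is continuous and decays faster than any power.

(A3) The weight $w$ is positive and $C^\infty$ on a compact rectangle $S$ with nonempty interior, and vanishes outside $S$.

(A4) Let $j_m(x,\theta)$ list the $x$-derivatives of $\log f_\theta(x)$ of orders $0,\dots,m$. There are integers $1\le k\le r$ such that, for every $x\in S$, the map $j_k(x,\cdot)$ is one-to-one on $\Theta$ with injective differential, and $j_{r-1}(x,\cdot)$ has surjective differential.

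**Remark 1.** A location-scale family on the line satisfies (A4) with $k=1$, $r=2$ if its standard density $f$ has $(1/f)''>0$. Indeed, $(1/f_\theta)'(x)$ then determines the standardized value of $x$ smoothly, and $f_\theta(x)$ determines the scale. This covers the normal and logistic families. The $d$-variate normal family satisfies (A4) with $k=r=2$, since its scores comprise all quadratics with mean zero. Condition (A4) excludes points where the whole score vanishes, so it excludes $N(\theta,1)$ when $S$ meets $\Theta$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(w)$. Define
$$
\mathrm{ISE}(h)=\|\hat f_h-g\|^2,\qquad
\mathrm{CV}(h)=\|\hat f_h\|^2-\frac2n\sum_{i=1}^nw(X_i)F_h(X_i;P_{n,-i}).
$$
Let $\hat h$ minimize CV over
$$
\mathcal H_n=[h_n,\infty],\qquad h_n=\{(\log n)^4/n\}^{1/(d+2k)}.
$$
By the lemmas below, a minimizer exists with probability tending to one. If there is none, put $\hat h=\infty$.

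For $k\le s\le r$, let $[\delta]_s$ be the larger of $\sup|\delta|/G$ and the Hölder norm $\|\delta\|_{C^s(\mathbb R^d)}$. Define
$$
\mathcal G_s(\epsilon)=\{\text{densities }g:\ [g-f_\theta]_s\le\epsilon\text{ for some }\theta\in\Theta_0\},
\qquad b_h=F_h(\cdot\,;P)-g.
$$

To handle small and large bandwidths together, put $\bar h=\min(h,1)$ and $t=h^{-2}$. Let $D=h\partial_h$ for $h\le1$ and $D=\partial_t$ for $h>1$. The symbol $\Delta$ denotes any operator $\bar h^{|\gamma|}\partial_x^\gamma D^i$ with $|\gamma|\le d$ and $i\in\{0,1\}$. For a large fixed $N>d+r$, set
$$
\omega_{x,h}(y)=\begin{cases}h^{-d}(1+|y-x|/h)^{-N},&h\le1,\\(1+|y|)^N,&h>1.\end{cases}
$$
Call $\phi$ a test function if $\bar h^{|\gamma|}|\partial^\gamma\phi|\le\omega_{x,h}$ for all $|\gamma|\le d$. For a signed measure $\nu$, let $\|\nu\|_{x,h}$ be the supremum of $|\nu\phi|$ over test functions. Positive constants $c,C$ may change from line to line.

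**Lemma 1.** *There is $\eta\in(0,1)$ such that the following hold uniformly over $g\in\mathcal G_k(\eta)$, $x\in S$ and $h\in(0,\infty]$.*

(a) *The functional $F_h(x;\cdot)$ has an influence function $L_h(x,\cdot)$ at $P$, with $PL_h(x,\cdot)=0$. For $\nu$ of total mass zero,*
$$
|\Delta L_h(x,y)|\le C\{\omega_{x,h}(y)+1\},\qquad|\nu\Delta L_h(x,\cdot)|\le C\|\nu\|_{x,h}.
$$
*The quantity $V(h)=\iint L_h(x,y)^2w(x)g(y)\,dx\,dy$ satisfies $c\bar h^{-d}-C\le V(h)\le C\bar h^{-d}$.*

(b) *If $g\in\mathcal G_s(\epsilon)$ with $\epsilon\le\eta$, then $|b_h(x)|+|Db_h(x)|\le C\epsilon\bar h^s$.*

(c) *Suppose that $\|\mu-P\|_{x,h}$ and $\|\mu'-P\|_{x,h}$ are at most $\sigma\le\eta\bar h^k$. Then the maximizers for $\mu$ and $\mu'$ are unique. The remainder $R_h(x;\mu)=F_h(x;\mu)-F_h(x;P)-\mu L_h(x,\cdot)$ satisfies*
$$
|\Delta\{R_h(x;\mu)-R_h(x;\mu')\}|\le C\bar h^{-k}\sigma\|\mu-\mu'\|_{x,h}.
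$$

**Lemma 2.** *Let $\sigma_h^2=\log n/(n\bar h^d)$. With probability tending to one, uniformly over $g\le2G$,*
$$
\|P_n-P\|_{x,h}\le C\sigma_h,\qquad\|P_{n,-i}-P_n\|_{x,h}\le\frac C{n\bar h^d},
$$
$$
|(P_n-P)(w\phi)|\le C\sigma_h\max_{|\gamma|\le d}\sup_S\bar h^{|\gamma|}|\partial^\gamma\phi|.
$$
*These hold simultaneously for all $x\in S$, $h\in\mathcal H_n$, $\phi\in C^d(S)$ and $i$ with $X_i\in S$.*

When $g=f_\theta$, the influence function is explicit. Abbreviate $K=K_{x,h}$, $\bar K=P_\theta K$ and $\bar u=P_\theta(Ku)$. Differentiating the likelihood equation gives
$$
L_h(x,y)=f_\theta(x)u(x)^TJ^{-1}\Psi(y),\qquad\Psi=Ku-\xi(K,\bar K)\bar u,\qquad J=P_\theta(\Psi u^T). \tag{2.1}
$$
Thus $J=P_\theta(Kuu^T)$ for the U-version, and the C-version adds $\bar u\bar u^T/(1-\bar K)$. Both matrices are positive definite by (A4).

The ratios $\bar u/t$ and $(1-\bar K)/t$ are smooth up to $t=0$, and the second is positive. Hence (2.1) is smooth in $(t,x,y,\theta)$ for $t\ge0$. Its derivatives are polynomially bounded in $y$, locally uniformly in $t$.

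## 3. Risk analysis

The mean integrated squared error of the linearized estimator is
$$
M(h)=\|b_h\|^2+V(h)/n.
$$
In this section, suprema and infima are over $\mathcal H_n$.

**Theorem 1.** *Let $g=g_n\in\mathcal G_k(\epsilon_n)$ be any sequence with $0\le\epsilon_n\le\eta$. Put $l_n=\log(2+n\epsilon_n^2)$ and $c_n=\|g\|^2-2P_n(wg)$. For every $a>0$,*
$$
\sup_h\big[\,|\mathrm{ISE}(h)-M(h)|+|\mathrm{CV}(h)-c_n-M(h)|-aM(h)\big]_+=O_p(l_n/n). \tag{3.1}
$$
*Consequently (1.1) holds, and*
$$
M(\hat h)\le(1+a)\inf_hM(h)+O_p(l_n/n). \tag{3.2}
$$
*If $n\inf_hM(h)/l_n\to\infty$, then $\mathrm{ISE}(\hat h)/\inf_h\mathrm{ISE}(h)\to1$ in probability.*

**Corollary 1.** *Let $g_n\in\mathcal G_s(\epsilon_n)$, where $k\le s\le r$ and $\epsilon_n\le\eta$. If $s=k$, assume also that $\epsilon_n\le(\log n)^{-2}$. Then*
$$
\mathrm{ISE}(\hat h)=O_p\{n^{-1}(1+n\epsilon_n^2)^{d/(2s+d)}\}. \tag{3.3}
$$
*No estimator has error of smaller order in probability, uniformly over $\mathcal G_s(\epsilon_n)$.*

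**Proof of Theorem 1.** Call a process $W(h)$ negligible if $\sup_h\{|W(h)|-aM(h)\}_+=O_p(l_n/n)$ for every $a>0$. By Lemma 1(a),
$$
(n\bar h^d)^{-1}\le C\{M(h)+n^{-1}\}. \tag{3.4}
$$

*Nonlinear terms.* Write $\hat f_h-g=b_h+\zeta_h+R_h$, where $\zeta_h(x)=P_nL_h(x,\cdot)$ and $R_h=R_h(\cdot\,;P_n)$. On $\mathcal H_n$ we have $\bar h^{-k}\sigma_h\le(\log n)^{-3/2}$. On the event of Lemma 2, Lemma 1(c) therefore applies and gives $|\Delta R_h|\le C\bar h^{-k}\sigma_h^2$. It follows that
$$
\|R_h\|^2\le C\bar h^{-2k}\sigma_h^4,\qquad|(P_n-P)(wR_h)|\le C\bar h^{-k}\sigma_h^3.
$$
Also, for $X_i\in S$,
$$
\sup_S|R_h(\cdot\,;P_{n,-i})-R_h|\le C\bar h^{-k}\sigma_h/(n\bar h^d).
$$
These three bounds are $o\{(n\bar h^d)^{-1}\}$ uniformly in $h$, so they are negligible.

Expanding the square in CV gives the identity
$$
\mathrm{CV}(h)-c_n=\|\hat f_h-g\|^2-\frac2n\sum_iw(X_i)\{F_h(X_i;P_{n,-i})-g(X_i)\}+2P\{w(\hat f_h-g)\}. \tag{3.5}
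$$
Up to a negligible term, the right side equals $\mathrm{ISE}(h)-2(P_n-P)(wb_h)-2U_h$, where
$$
U_h=\frac1{n(n-1)}\sum_{i\ne j}\Big\{w(X_i)L_h(X_i,X_j)-\int w(x)L_h(x,X_j)g(x)\,dx\Big\}.
$$
Moreover,
$$
\big|\mathrm{ISE}(h)-\|b_h+\zeta_h\|^2\big|\le a\|b_h+\zeta_h\|^2+(1+a^{-1})\|R_h\|^2.
$$
It remains to show that $U_h$, $\|\zeta_h\|^2-V(h)/n$, $\langle b_h,\zeta_h\rangle$ and $(P_n-P)(wb_h)$ are negligible.

*Quadratic terms.* Let $\Gamma_h(y,y')=\langle L_h(\cdot,y),L_h(\cdot,y')\rangle$. Since $N>d$, Lemma 1(a) gives
$$
|\Gamma_h(y,y')|+|D\Gamma_h(y,y')|\le C\{\omega_{y,h}(y')+1\},\qquad h\le1. \tag{3.6}
$$
For $h>1$ it gives a polynomial bound.

Both $U_h$ and the off-diagonal part of $\|\zeta_h\|^2=n^{-2}\sum_{i,j}\Gamma_h(X_i,X_j)$ are degenerate U-statistics. Their variances are at most $Cn^{-2}\bar h^{-d}$. The diagonal part has mean $V(h)/n$ and variance at most $Cn^{-3}\bar h^{-2d}$. The same variance bounds hold after applying $D$. So either quadratic term $W$ satisfies $E\{W^2+(DW)^2\}\le Cn^{-2}\bar h^{-d}$.

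Use the blocks $I_0=(1,\infty]$ and $I_j=[e^{-j},e^{1-j}]$, $j\ge1$. Each has length one in its variable, $t$ or $\log h$. Therefore
$$
\sup_{I_j}|W|\le\int_{I_j}(|W|+|DW|). \tag{3.7}
$$
Summing second moments over the blocks that meet $\mathcal H_n$ gives $E\sup_hn^2\bar h^{3d/2}W^2\le C$. Since $z\bar h^{-3d/4}\le a\bar h^{-d}+C_az^4$, it follows from (3.4) that $W$ is negligible.

*Linear terms.* On $I_0$, use $|\langle b_h,\zeta_h\rangle|\le a\|b_h\|^2+\|\zeta_h\|^2/a$ and $\sup_{I_0}\|\zeta_h\|^2=O_p(n^{-1})$.

Every remaining term has the form $(P_n-P)\phi_h$. Here either $\phi_h=wb_h$, or $h\le1$ and $\phi_h(y)=\langle b_h,L_h(\cdot,y)\rangle$. Lemma 1 and Schur's test give
$$
|\phi_h|\le C,\qquad P\phi_h^2\le C\|b_h\|^2,\qquad|D\phi_h|\le C\epsilon_n\bar h.
$$
In each block take a grid of mesh at most $e^{-l_n}$ with at most $Ce^{l_n}$ points. By Bernstein's inequality, with probability at least $1-Ce^{-z}$,
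$$
|(P_n-P)\phi_h|\le a\|b_h\|^2+C_a(l_n+j+z)/n
$$
at every grid point of every $I_j$. The term $j/n$ is negligible by (3.4).

If $h'$ is the grid point nearest to $h$, Lemma 1(b) gives $\|b_{h'}\|^2\le2\|b_h\|^2+C/n$. By the Cauchy–Schwarz inequality,
$$
E\sup_h|(P_n-P)(\phi_h-\phi_{h'})|^2\le e^{-l_n}\sum_j\int_{I_j}\frac{P(D\phi_h)^2}n\le\frac{C\epsilon_n^2e^{-l_n}}n\le\frac C{n^2}.
$$
This proves (3.1). The other assertions follow by applying (3.1), with a smaller $a$, to both sides of $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$. ∎

**Proof of Corollary 1.** Lemma 1 gives $M(h)\le C\{\epsilon_n^2\bar h^{2s}+(n\bar h^d)^{-1}\}$. The hypotheses allow a choice of $h\asymp(1+n\epsilon_n^2)^{-1/(2s+d)}$ in $\mathcal H_n$. For this $h$ we have $l_n\le Ch^{-d}$, and (3.3) follows.

The lower bound is standard. If $n\epsilon_n^2$ is bounded, compare two members of the model at distance $cn^{-1/2}$. Otherwise add to $f_\theta$ about $h^{-d}$ disjoint signed bumps in $S$, each of integral zero, width of order $h$ and height $c\epsilon_nh^s$. The resulting product measures have Kullback–Leibler divergences at most $Cc^2h^{-d}$. The Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give a lower bound of order $\epsilon_n^2h^{2s}$. ∎

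## 4. Limit distribution of the bandwidth

Consider densities
$$
g_n=f_{\theta_n}+\epsilon_n\delta_n,\qquad\Theta_0\ni\theta_n\to\theta_0,\qquad[\delta_n]_k\le C,\qquad\delta_n\to\delta\text{ pointwise}. \tag{4.1}
$$
Write $f_0=f_{\theta_0}$. Unless stated otherwise, $L_h$ and $V$ now refer to $f_0$.

Let $\mathcal K$ be the Hilbert space of functions $\varphi$ with $\int\varphi=0$ and $|\varphi|_{\mathcal K}^2=\int\varphi^2/f_0<\infty$. Take an orthonormal basis $(\varphi_j)$ and independent standard normal variables $Z_j$. The $f_0$-Brownian bridge is $B=\sum_jZ_j\varphi_j$.

We realize $B$ in a Hilbert space. Let $\mathcal W$ be the Sobolev space on $\mathbb R^d$ with squared norm $\sum_{|\gamma|\le d}\int|\partial^\gamma\phi|^2(1+|y|)^{-N'}dy$, where $N'$ is large. Let $\mathcal E$ be the dual of $\mathcal W\times H^d(S)$. Define $e(y)\in\mathcal E$ by
$$
e(y)(\phi,\psi)=\phi(y)+w(y)\psi(y).
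$$
By Sobolev embedding, $\|e(y)\|_{\mathcal E}$ is polynomially bounded, and $e$ is continuous on $S$ and on its complement. Identify a signed measure $\nu$ with $\int e\,d\nu$. For $Y\in\mathcal E$, write $Y\phi$ and $Y(w\psi)$ for its two components.

Since $\sum_j\|\varphi_j\|_{\mathcal E}^2\le\int\|e\|_{\mathcal E}^2f_0<\infty$, the series for $B$ converges almost surely in $\mathcal E_0$, the closure of $\mathcal K$ in $\mathcal E$. Define
$$
A_hY(x)=YL_h(x,\cdot),\qquad\tau(h)=\int L_h(x,x)w(x)f_0(x)\,dx,
$$
$$
q_h(Y,Y')=\langle A_hY,A_hY'\rangle-Y(wA_hY')-Y'(wA_hY),\qquad q_h(Y)=q_h(Y,Y).
$$
By (2.1), the operator $A_h:\mathcal E\to H^d(S)$ is bounded and continuously differentiable in $(t,\theta_0)$ for $t\ge0$. We index these objects by $h$ or by $t$, as convenient. The limit of the criterion is
$$
Q_\delta(h)=q_h(B+\delta)+2\tau(h),\qquad0<h\le\infty. \tag{4.2}
$$

**Theorem 2.** *Use the C-version, or the U-version with $K(z)=e^{-|z|^2/2}$. Let $\delta\in\mathcal K$. Almost surely $Q_\delta$ has a unique minimizer $H_\delta\in(0,\infty]$. The law of $H_\delta$ has no atom in $(0,\infty)$ and is equivalent to that of $H_0$. Under (4.1) with $\epsilon_n=n^{-1/2}$,*
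$$
\big(\hat h,\ n^{1/2}(\hat f_{\hat h}-g_n)\big)\ \Rightarrow\ \big(H_\delta,\ A_{H_\delta}(B+\delta)-\delta\big)\qquad\text{in }(0,\infty]\times L^2(w).
$$

**Theorem 3.** *Assume the conditions of Theorem 2.*

(a) *For all sufficiently small $h$,*
$$
\exp(-Ch^{-d})\le\Pr(H_0\le h)\le\exp(-ch^{-d}).
$$

(b) *For the C-version, $\Pr(\hat h=\infty)\to\Pr(H_\delta=\infty)\in(0,1)$.*

The proofs use two further lemmas. For $0\le\rho_j\le1$, put $B^\rho=\sum_j\rho_jZ_j\varphi_j$.

**Lemma 3.** *For $h\le1$ the following hold, with constants independent of $\rho$.*

(a) *The forms $q_h$ and $Dq_h$ have operator norm at most $C$ on $\mathcal K$, and $\sum_j|q_h(\varphi_j)|\le Ch^{-d}$.*

(b) *$EQ_0(h)=V(h)$. For small $h$, both $V(h)$ and $\tau(h)$ are at least $ch^{-d}$.*

(c) *For every $a>0$,*
$$
\Pr\{|q_{h'}(B^\rho)-Eq_{h'}(B^\rho)|>a(h')^{-d}\text{ for some }h'\le h\}\le C_a\exp(-c_ah^{-d}).
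$$

**Lemma 4.** *For both versions, $\chi_t(x)=u(x)^TJ^{-1}u(x)$ satisfies $\partial_t\chi_t(x)>0$ for all $t\ge0$ and $x\in S$. For the C-version, $\partial_t\tau>0$ on $[0,\infty)$.*

**Proof.** Put $v=0$ for the U-version and $v=-\bar u/(1-\bar K)$ for the C-version. Differentiation gives
$$
\partial_tJ=P_{\theta_0}\{(\partial_tK)(u-v)(u-v)^T\}.
$$
By (A1), $\partial_tK\le0$, with strict inequality almost everywhere on $\{K>0\}$.

Suppose that $z^T(u-v)=0$ on that set. Then $z^T\bar u=\bar Kz^Tv$. For the C-version we also have $z^T\bar u=-(1-\bar K)z^Tv$. So $z^Tv=0$ for both versions. Hence $z^Tu$ vanishes near $x$, and $z=0$ by (A4).

Thus $\partial_tJ$ is negative definite. Since $u(x)\ne0$ by (A4), the first claim follows. For the C-version $\Psi(x)=u(x)$, so $\tau=\int\chi_tf_0^2w$. ∎

**Proof of Theorem 2.** By the Cameron–Martin theorem, $B+\delta$ and $B$ have equivalent laws. In the first three steps we may therefore take $\delta=0$.

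*Existence.* Lemma 3(b) and (c) give $Q_0(h)\to\infty$ almost surely as $h\to0$. The process is continuous in $t\ge0$, so it attains its minimum.

*No finite atoms.* A continuous polynomial of degree two in $B$ vanishes with probability zero, unless it vanishes on all of $\mathcal E_0$. We apply this to $\partial_tQ_0=\partial_tq_t(B)+2\partial_t\tau$ at a fixed $t$. For the C-version the constant term is positive, even at $t=0$.

For the U-version, fix $x_0\in\partial S$. All differences $e(y)-e(y')$ lie in $\mathcal E_0$, as is seen by averaging $e$ over small sets. Hence so does
$$
Y_0=\lim_{y\to x_0,\ y\notin S}\{e(x_0)-e(y)\}.
$$
This element satisfies $A_hY_0=0$ and $Y_0(w\psi)=w(x_0)\psi(x_0)$. By (2.1), for $t>0$,
$$
q_t(Y_0,Y_0)=0,\qquad\lim_{|y|\to\infty}q_t\{Y_0,e(x_0)-e(y)\}=-w(x_0)f_0(x_0)\chi_t(x_0). \tag{4.3}
$$
The limit also holds for the $t$-derivatives. By Lemma 4, $\partial_tq_t$ is nonzero on $\mathcal E_0$.

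For both versions, then, a fixed $t>0$ is almost surely not a critical point, and so not a minimizer.

*Uniqueness.* We differentiate the minimum, a device familiar for Gaussian processes; compare Kim and Pollard (1990). For each integer $T$, the function $\min_{t\le T}Q_0$ is locally Lipschitz in each $Z_j$. It is therefore almost surely differentiable in each $Z_j$. The derivative equals $2q_t(B,\varphi_j)$ for every minimizer $t$.

Thus, almost surely, any two minimizers $t,t'$ satisfy
$$
(q_t-q_{t'})(B,Y)=0\qquad\text{for all }Y\in\mathcal E_0. \tag{4.4}
$$
Take $Y=B$. Since the values of $Q_0$ agree, we obtain $\tau(t)=\tau(t')$. For the C-version, Lemma 4 now gives $t=t'$.

For the U-version with Gaussian kernel, $\tau$ is real analytic for $t>0$. It is nonconstant by Lemma 3(b), so its level sets are countable. The preceding step therefore excludes a tie between $t=0$ and some $t'>0$. Also, the set $\mathcal N$ of pairs of distinct positive numbers with $\tau(t)=\tau(t')$ has planar measure zero.

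Fix a pair in $\mathcal N$ and put $\tilde q=q_t-q_{t'}$. By (4.3) and Lemma 4, there is $Y_1\in\mathcal E_0$ with $\tilde q(Y_0,Y_1)\ne0$, whereas $\tilde q(Y_0,Y_0)=0$. So the functionals $\tilde q(\cdot,Y_0)$ and $\tilde q(\cdot,Y_1)$ are linearly independent on $\mathcal E_0$.

For nearby pairs, the Gaussian vector $(\tilde q(B,Y_0),\tilde q(B,Y_1))$ thus has a uniformly bounded density. It is Lipschitz in $(t,t')$ with constant $C\|B\|_{\mathcal E}$. The probability that $\|B\|_{\mathcal E}\le T$ and that the vector vanishes somewhere in a given small square is therefore at most $CT^2$ times the area of the square. Locally, $\mathcal N$ is covered by squares of arbitrarily small total area. Countably many such neighbourhoods cover $\mathcal N$. Hence (4.4) almost surely fails throughout $\mathcal N$.

*Convergence.* By (3.2), $M(\hat h)=O_p(n^{-1})$. By (3.4), $\hat t=\hat h^{-2}$ is tight.

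Put $Y_n=n^{1/2}(P_n-P_{\theta_n})$. The Lindeberg theorem gives convergence of its finite-dimensional projections. The other coordinates are uniformly small in mean square, because $g_n\le2G$, $|\delta_n|\le CG$ and $\int\|e\|_{\mathcal E}^2G<\infty$. So $Y_n\Rightarrow B+\delta$ in $\mathcal E$.

Fix $h_0>0$. For $h\ge h_0$, the bounds of Lemma 2 remain valid with $P_{\theta_n}$ in place of $P$. Apply Lemma 1 at $P_{\theta_n}$, and for the moment evaluate $A_h$ and $L_h$ at $\theta_n$. Then
$$
\hat f_h-f_{\theta_n}=n^{-1/2}A_hY_n+R_h,\qquad\Delta R_h=O_p(n^{-1}\log n),
$$
$$
F_h(x;P_{n,-i})-\hat f_h(x)=-n^{-1}L_h(x,X_i)+O_p\{n^{-3/2}(\log n)^{1/2}\}.
$$
These hold uniformly over $x\in S$, $X_i\in S$ and $h\ge h_0$, and also after applying $D$.

Identity (3.5) is algebraic. It holds with $(f_{\theta_n},P_{\theta_n})$ in place of $(g,P)$, and with another constant $c_n'$. Substitute the two expansions into it. Apply the last bound of Lemma 2 to $R_h$ and to $x\mapsto L_h(x,x)$, and use continuity in $\theta$. This yields
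$$
n\{\mathrm{CV}(h)-c_n'\}=q_h(Y_n)+2\tau(h)+o_p(1)\qquad\text{in }C^1[0,h_0^{-2}], \tag{4.5}
$$
as functions of $t$.

In any subsequential limit of $(\hat t,Y_n)$, the first coordinate therefore minimizes (4.2). By uniqueness it equals $H_\delta^{-2}$. The expansion of $\hat f_h$ then gives the joint limit. ∎

**Proof of Theorem 3.** (a) If $H_0\le h$, then either $Q_0(h')<V(h')/2$ for some $h'\le h$, or $Q_0(\infty)\ge ch^{-d}$. Lemma 3 bounds the probability of the first event. For the second, $Q_0(\infty)\le C(1+\|B\|_{\mathcal E}^2)$ has an exponential tail. This proves the upper bound.

For the lower bound, first let $\delta$ be smooth and compactly supported, with integral zero. Apply Lemma 1(b) to $f_0+\epsilon\delta$ and Lemma 1(c) at $f_0$, and let $\epsilon\to0$. This gives
$$
\|A_h\delta-\delta\|\le C[\delta]_k\bar h^k. \tag{4.6}
$$
Take a nonzero smooth $\psi$ supported inside $S$, and set
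$$
\delta^h(y)=(h/T)\,\partial_{y_1}\{\psi(y)\sin(Ty_1/h)\}.
$$
For large $T$ we have $\|\delta^h\|\ge c$, $|\delta^h|_{\mathcal K}\le C$ and $[\delta^h]_k\le C(T/h)^k$.

For $h'\ge h$, integration by parts gives $\|\delta^h\|_{x,h'}\le C/T$, and so $\|A_{h'}\delta^h\|\le C/T$. At $h_*=h/T^2$, (4.6) gives $\|A_{h_*}\delta^h-\delta^h\|\le C/T$. Since $q_h(\delta)=\|A_h\delta-\delta\|^2-\|\delta\|^2$, we can fix $T$ so that
$$
\inf_{h'\ge h}q_{h'}(\delta^h)-q_{h_*}(\delta^h)\ge c.
$$

Now shift $B$ by $zh^{-d/2}\delta^h$. The process becomes
$$
Q_0(h')+2zh^{-d/2}q_{h'}(B,\delta^h)+z^2h^{-d}q_{h'}(\delta^h).
$$
On $[h_*,\infty]$, Lemma 3 and (3.7) give $\sup|Q_0|=O_p(h^{-d})$ and $E\sup q_{h'}(B,\delta^h)^2\le C\log(1/h)$. For a large fixed $z$ and all small $h$, the shifted minimizer is therefore below $h$ with probability at least $1/2$. The likelihood ratio of the shift has second moment at most $\exp(Cz^2h^{-d})$. The Cauchy–Schwarz inequality gives $\Pr(H_0\le h)\ge\frac14\exp(-Cz^2h^{-d})$.

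(b) We showed that $\partial_tQ_\delta\ne0$ almost surely at $t=0$. On $\{H_\delta=\infty\}$ this derivative must be positive. The $C^1$ convergence in (4.5) then gives $\Pr(\hat h=\infty)\to\Pr(H_\delta=\infty)$. The limit is less than one, by (a) and equivalence of laws.

For positivity we construct $B^\rho$ with every $\rho_j>0$ and with $\rho_j=1$ for large $j$. Its law is equivalent to that of $B$. So it suffices that $Q^\rho(h)=q_h(B^\rho)+2\tau(h)$ be minimized at infinity with positive probability.

By Lemma 3, choose $c_0>0$ and then a small $h_1$ with three properties:

- $\min(V,2\tau)\ge2c_0h^{-d}$ on $(0,h_1]$;
- $c_0h_1^{-d}/4>2\tau(\infty)+1$;
- for every $\rho$, with probability at least $3/4$, $|Q^\rho-EQ^\rho|\le c_0h^{-d}/4$ on $(0,h_1]$.

Put $\mu_m(h)=\sum_{j>m}q_h(\varphi_j)+2\tau(h)$. Lemma 3 gives $\mu_m\ge V-Cm$ and $\mu_m\ge-Ch^{-d}$. Also $\mu_m\to2\tau$ locally uniformly as $m\to\infty$.

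Set $m_0=0$. For $i=1,\dots,T$, choose $m_i>m_{i-1}$ so large that $\mu_{m_i}\ge c_0h^{-d}$ on $[h_i,h_1]$. Then choose $h_{i+1}<h_i$ so that the same inequality holds on $(0,h_{i+1}]$. At any given $h\le h_1$, this inequality fails for at most one $i$. Define
$$
\rho_j^2=\#\{0\le i\le T:m_i<j\}/(T+1).
$$
For large $T$,
$$
EQ^\rho(h)=\frac1{T+1}\sum_{i=0}^T\mu_{m_i}(h)\ge\frac{Tc_0-C}{T+1}h^{-d}\ge\frac{c_0}2h^{-d},\qquad h\le h_1.
$$
Hence $Q^\rho>2\tau(\infty)+1$ on $(0,h_1]$ with probability at least $3/4$.

On $[h_1,\infty)$, Lemma 4 gives
$$
Q^\rho(h)-Q^\rho(\infty)\ge(c-C\|B^\rho\|_{\mathcal E}^2)h^{-2}.
$$
Also $Q^\rho(\infty)\le2\tau(\infty)+C\|B^\rho\|_{\mathcal E}^2$. These constants do not depend on $\rho$. Taking $T$ and $m_1$ large makes $E\|B^\rho\|_{\mathcal E}^2$ as small as we wish. Infinity is then the minimizer with probability at least $1/2$. ∎

## 5. Goodness of fit and the transition to small bandwidths

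Let $\mathcal F_n(\cdot,\theta)$ be the distribution function of $\hat h$ under $f_\theta$. Let $\tilde\theta$ be the maximum likelihood estimator over $\Theta_0$. The parametric bootstrap $p$-value is $\hat p=\mathcal F_n(\hat h,\tilde\theta)$. Write $\mathcal F$ for the distribution function of $H_0$, and put $h(a)=\sup\{h:\mathcal F(h)\le a\}$.

Call a direction $\delta$ *visible* if $\|A_h\delta-\delta\|>0$ for every $h\in(0,\infty]$. This says that no fixed bandwidth removes the first order bias. Since $A_h\delta$ is $C^\infty$ on $S$, every direction that is not $C^\infty$ there is visible. Section 6 gives a smooth example.

**Theorem 4.** (a) *Under the conditions of Theorem 2, for $0<a<\Pr(H_0<\infty)$,*
$$
\Pr(\hat p\le a)\to\Pr\{H_\delta\le h(a)\}.
$$
*The limit equals $a$ under the model. As $a\to0$, $h(a)\asymp\{\log(1/a)\}^{-1/d}$.*

(b) *Use either version with any kernel satisfying (A1). Suppose that (4.1) holds with $\delta$ visible, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Alternatively, let $g\in\mathcal G_k(\eta)$ be fixed, with $\|b_h\|>0$ for all $h\in(0,\infty]$. Then, in probability,*
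$$
\hat h\to0,\qquad\hat p\to0,\qquad\frac{\mathrm{ISE}(\hat h)}{\inf_{h\ge h_0}\mathrm{ISE}(h)}\to0\quad\text{for every }h_0>0.
$$

**Proof.** (a) The estimator $\tilde\theta$ is consistent, by identifiability and the uniform law of large numbers. Theorem 2 holds along every sequence $\theta_n\to\theta_0$, and $\mathcal F$ is continuous on $(0,\infty)$. Hence $\mathcal F_n(\cdot,\tilde\theta)\to\mathcal F$ in probability, uniformly on each $(0,T]$.

Choose $T$ with $\mathcal F(T)>a$. With probability tending to one, $\hat p\le a$ is equivalent to $\mathcal F_n(\hat h\wedge T,\tilde\theta)\le a$. The variable on the left converges in law to $\mathcal F(H_\delta\wedge T)$. This limit has no atom at $a$ when $\delta=0$, and by equivalence it has none for any $\delta$. The order of $h(a)$ follows from Theorem 3(a).

(b) In the first case, Lemma 1(c) at $P_{\theta_n}$ gives $b_h/\epsilon_n\to A_h\delta-\delta$ in $L^2(w)$, uniformly for $h\ge h_0$. By compactness, $\inf_{h\ge h_0}M(h)\ge c(h_0)\epsilon_n^2$ for large $n$. In the second case the same bound holds with $\epsilon_n=\eta$.

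In both cases Lemma 1 gives $\inf_hM(h)=o(\epsilon_n^2)$, and also $l_n/n=o(\epsilon_n^2)$. Theorem 1 now yields the first and third limits. By (3.2) and (3.4), $\hat h^{-1}$ is tight under the model, uniformly over $\Theta_0$. Hence $\hat p\to0$. ∎

**Remark 2.** Park et al. (2006) write $\epsilon_n^2=n^{-(1+\alpha)}$ and place the transition between small and large bandwidths at a negative value of $\alpha$, depending on $d$ and $p$. Their comparison uses the small bandwidth risk of a fixed density. Along (4.1), however, the small bandwidth bias also carries the factor $\epsilon_n$. In a visible direction, Theorem 4(b) shows that small bandwidths are better throughout $-1<\alpha<0$. At $\alpha=0$, $\hat h$ is bounded away from zero in probability. So along such directions the transition occurs at $\alpha=0$.

**Remark 3.** The rate (3.3) cannot be combined with equivalence to maximum likelihood under the model. Suppose that an estimator $\tilde g$ satisfies $\|\tilde g-\hat f_\infty\|=o_p(n^{-1/2})$ under $f_0$. Take a smooth compactly supported $\delta\in\mathcal K$ with $\|A_\infty\delta-\delta\|>0$. By contiguity, the equivalence persists under $f_0+Tn^{-1/2}\delta$ for each $T$, and hence along some $T_n\to\infty$. There the error of $\tilde g$ has order $T_n^2/n$, which exceeds (3.3). Yang (2005) described a conflict of the same kind between AIC and BIC.

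## 6. A skewed normal example

Take the model $N(\mu,\sigma^2)$, with the standard normal interior to $\Theta_0$. Use the Gaussian kernel, and let $G(y)=Ce^{-cy^2}$ with $c$ small. Let $g_\beta(y)=2\phi(y)\Phi(\beta y)$ be the skewed normal density of Azzalini (1985), where $\phi$ and $\Phi$ are the standard normal density and distribution function.

Let $\theta_\beta$ match the mean and variance of $g_\beta$. Taylor expansion in $\beta$ gives $g_\beta=f_{\theta_\beta}+\beta^3\delta_\beta$. Here $[\delta_\beta]_2$ stays bounded as $\beta\to0$, and
$$
\delta_\beta(y)\to\delta(y)=\frac{4-\pi}{6\pi}\sqrt{\frac2\pi}\,(y^3-3y)\phi(y).
$$

We check that $\delta$ is visible. By (2.1), $(\delta-A_h\delta)(x)/\phi(x)$ is a nonzero constant times $r_x(x)$, where
$$
r_x(y)=y^3-3y-c_1y-c_2(y^2-1)
$$
is the residual after projection on the scores. For the U-version the inner product of $\psi$ and $\psi'$ is $P_{\theta_0}(K\psi\psi')$. The C-version adds $P_{\theta_0}(K\psi)P_{\theta_0}(K\psi')/(1-\bar K)$.

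The function $K\phi/\bar K$ is the normal density with variance $v=1/(1+t)$ and mean $(1-v)x$. As $x\to0$, the normal equations give
$$
c_1=3v-3+O(x^2),\qquad c_2=6v^2(1-v)x/m+O(x^2).
$$
Here $m=3v^2-2v+1$ for the U-version, and $m$ is at least this large for the C-version. Hence
$$
r_x(x)/x\to-3v\{1-2v(1-v)/m\}.
$$
The limit is negative because $5v^2-4v+1>0$. Since $r_x(x)$ is real analytic on $\mathbb R$, it vanishes on no interval. So $\delta$ is visible, whatever the interval $S$.

Now let $\beta_n\downarrow0$. For both versions, Corollary 1 gives
$$
\mathrm{ISE}(\hat h)=O_p\{n^{-1}(1+n\beta_n^6)^{1/5}\}.
$$
If $n^{1/6}\beta_n\to\lambda<\infty$, then $\hat h\Rightarrow H_{\lambda^3\delta}$. If $n^{1/6}\beta_n\to\infty$, then $\hat h\to0$ and the test rejects normality with probability tending to one.

## Appendix

**A.1. Proof of Lemma 1.** We prove the bounds at an arbitrary point $(x_0,h_0)$, treating $h\le1$ and $h>1$ separately. Let $(x,h)$ vary in a small neighbourhood of that point, on which the norms $\|\cdot\|_{x,h}$ are uniformly equivalent. All constants are independent of $\eta$, once $\eta$ is small.

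*Recentring.* Suppose that $[g-f_{\theta'}]_s\le\epsilon\le\eta$ with $\theta'\in\Theta_0$. For $h_0>1$ put $\theta_*=\theta'$. For $h_0\le1$, the surjectivity in (A4) provides $\theta_*$ within $C\epsilon$ of $\theta'$ such that $f_*=f_{\theta_*}$ and $g$ have equal derivatives at $x_0$ of all orders less than $s$. Then $|g-f_*|(y)\le C\epsilon|y-x_0|^s$. In both cases, with $P_*=P_{\theta_*}$,
$$
|g(x_0)-f_*(x_0)|+\|P-P_*\|_{x_0,h_0}\le C\epsilon\bar h_0^s. \tag{A.1}
$$
We hold $\theta_*$ fixed as $(x,h)$ varies. Every $\mu$ in part (c) satisfies $\|\mu-P_*\|_{x,h}\le C\eta\bar h^k$.

Abbreviate $K=K_{x,h}$. Put $\lambda_\theta=\log(f_\theta/f_*)$ and $\psi(a)=e^a-1-a$. Let $\lambda^c_\theta=0$ for the U-version, and let $\lambda^c_\theta=\log\{(1-P_\theta K)/(1-P_*K)\}$ for the C-version. Direct calculation gives
$$
\ell_{x,h}(\theta;\mu)-\ell_{x,h}(\theta_*;\mu)=(\mu-P_*)\{K(\lambda_\theta-\lambda^c_\theta)\}-\Omega(\theta), \tag{A.2}
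$$
where
$$
\Omega(\theta)=P_*\{K\psi(\lambda_\theta)\}+(1-P_*K)\psi(\lambda^c_\theta).
$$
Since $(1-P_\theta K)/t$ is smooth and positive, $\lambda_\theta^c$ is smooth up to $t=0$.

*Locating the maximizers.* Put
$$
\varrho=\max_{|\gamma|\le k}\bar h^{|\gamma|}|\partial^\gamma\lambda_\theta(x)|.
$$
By the injectivity in (A4) and compactness, $|\theta-\theta_*|\le C\bar h^{-k}\varrho$ on all of $\Theta$. Hence $z\mapsto\lambda_\theta(x+\bar hz)$ is a polynomial of degree at most $k$, with largest coefficient of exact order $\varrho$, plus a remainder. The remainder and its derivatives up to order $d$ are bounded by $C\bar h\varrho$ times a polynomial in $|z|$.

Take a fixed ball about zero on which the kernel exceeds $1/2$. For small $h$ it follows that
$$
\int_{\text{ball}}\lambda_\theta(x+hz)^2\,dz\ge c\varrho^2. \tag{A.3}
$$
So $\Omega\ge c\bar h^d\varrho^2$ for small $h$. This extends to all $h$, because $P_*\{K\psi(\lambda_\theta)\}$ increases with $h$.

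For $h\le1$ we have $|P_\theta K-P_*K|\le Ch^d\varrho$ and $1-P_\theta K\ge c$. For $h>1$ we have $|\lambda^c_\theta|\le C|\theta-\theta_*|$. Thus $|\lambda^c_\theta|\le C\varrho$ in both cases. The first term on the right of (A.2) is therefore at most $C\bar h^d\varrho\|\mu-P_*\|_{x,h}$. It follows that every global maximizer satisfies
$$
\varrho\le C\|\mu-P_*\|_{x,h}\le C\eta\bar h^k. \tag{A.4}
$$

*Regular coordinates for $h\le1$.* Let $\Pi$ be the orthogonal projection on the null space of $\partial_\theta j_{k-1}(x_0,\theta_*)$. Use the coordinates
$$
\beta=\Big(\big(h^{|\gamma|-k}\partial^\gamma\lambda_\theta(x)\big)_{|\gamma|<k},\ \Pi(\theta-\theta_*)\Big).
$$
The map $\theta\mapsto(j_{k-1}(x,\theta),\Pi\theta)$ has a uniformly invertible differential near $(x_0,\theta_*)$. So, for $\beta$ in a fixed ball, $\theta$ is a smooth function of $(x,h,\beta)$, up to and including $h=0$, with uniformly bounded derivatives. Also $|\beta|\le Ch^{-k}\varrho$. By (A.4), every maximizer lies in this chart and has $|\beta|\le C\eta$.

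Put $\Lambda(z)=h^{-k}\lambda_\theta(x+hz)$. Taylor's formula gives
$$
\Lambda(z)=\sum_{|\gamma|<k}\frac{\beta_\gamma z^\gamma}{\gamma!}+k\sum_{|\gamma|=k}\frac{z^\gamma}{\gamma!}\int_0^1(1-a)^{k-1}\partial^\gamma\lambda_\theta(x+ahz)\,da.
$$
This is smooth in $(x,h,\beta,z)$ up to $h=0$, with derivatives polynomially bounded in $z$. The identities
$$
f_\theta-f_*=\lambda_\theta\int_0^1f_*^{1-a}f_\theta^a\,da,\qquad
f_*\psi(\lambda_\theta)=\lambda_\theta^2\int_0^1(1-a)f_*^{1-a}f_\theta^a\,da
$$
show that $h^{-d-k}\lambda^c_\theta$ and $\tilde\Omega=h^{-d-2k}\Omega$ are smooth in $(x,h,\beta)$, with bounded derivatives. Moreover $\tilde\Omega(0)=0$ and $\tilde\Omega(\beta)\ge c|\beta|^2$.

After division by $h^{d+2k}$, (A.2) becomes
$$
h^{-k}(\mu-P_*)\phi_\beta-\tilde\Omega(\beta),\qquad
\phi_\beta(y)=h^{-d}K_{x,h}(y)\Big\{\Lambda\Big(\frac{y-x}h\Big)-h^{-k}\lambda^c_\theta\Big\}. \tag{A.5}
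$$
Applying any fixed number of the operators $h\partial_x$, $D$ and $\partial_\beta$ to $\phi_\beta$ gives a bounded multiple of a test function. The corresponding derivatives of the first term of (A.5) are therefore $O(\eta)$. So (A.5) is uniformly strictly concave on a fixed ball, and the maximizer is its unique critical point there.

*The bounds for $h\le1$.* By the implicit function theorem, this critical point has bounded mixed derivatives of each fixed order with respect to $h\partial_x$, $D$, and changes of $\mu$ in directions $h^k\nu$ with $\|\nu\|_{x,h}\le1$. Now $F_h(x;\mu)=f_*(x)\exp(h^k\beta_0)$. Its first two derivatives in $\mu$ therefore satisfy
$$
|\Delta F_h'(\nu)|\le C\|\nu\|_{x,h},\qquad|\Delta F_h''(\nu,\nu')|\le Ch^{-k}\|\nu\|_{x,h}\|\nu'\|_{x,h}.
$$
Integration along line segments proves (c).

Let $\Sigma$ be the negative Hessian of (A.5) at the maximizer for $\mu=P$. Then $L_h=L_h^0-PL_h^0$, where
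$$
L_h^0(x,y)=F_h(x;P)\{\Sigma^{-1}\partial_\beta\phi_\beta(y)\}_0.
$$
This gives the upper bounds in (a). By (A.3), the Gram matrix of $\partial_\beta\Lambda$ on the fixed ball is uniformly positive definite at $\beta=0$ for small $h$. It remains so for $|\beta|\le C\eta$. Since $h^{-k}\partial_\beta\lambda^c_\theta=O(h^d)$ and $g\ge c$ near $S$, we obtain $P(L_h^0)^2\ge ch^{-d}$ for small $h$. Together with $|PL_h^0|\le C$, this completes (a).

For (b), (A.1) and (A.4) give $|\beta|\le C\epsilon h^{s-k}$ when $\mu=P$. Apply $D$ to the equation for the critical point. Because $\partial_\beta\tilde\Omega(0)=0$ for every $h$,
$$
|D\beta|\le C\{|\beta|+h^{-k}\|P-P_*\|_{x,h}\}\le C\epsilon h^{s-k}.
$$
This proves (b).

*The case $h>1$.* Take $\beta=\theta-\theta_*$ and use (A.2) without rescaling. Its ingredients are smooth in $(x,t,\beta)$ for $0\le t\le1$. Only finitely many derivatives of $K(\lambda_\theta-\lambda_\theta^c)$ are needed, and these are bounded by $C(1+|y|)^N$ when $N$ is large. Since $\Omega\ge c|\beta|^2$, the same implicit function argument applies to $F_h(x;\mu)=f_{\theta_*+\beta}(x)$, with all powers of $h$ replaced by one. The lower bound on $V$ is trivial in this range. ∎

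**A.2. Proof of Lemma 2.** We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It implies that, with probability tending to one uniformly in $P$, every rectangle $R$ satisfies
$$
|(P_n-P)(R)|\le C\big[\{P(R)\log n/n\}^{1/2}+\log n/n\big].
$$
Let $R$ have sides at most $\bar h$. Applying the fundamental theorem of calculus in each coordinate gives
$$
|\nu(1_R\phi)|\le C\max_{|\gamma|\le d}\sup_R\bar h^{|\gamma|}|\partial^\gamma\phi|\ \sup_{R'\subset R}|\nu(R')|,
$$
where $R'$ ranges over rectangles. For $\nu=P_n-P$, the last factor is at most $C\bar h^d\sigma_h$. Summing over a partition of $S$ proves the third bound. Summing over a partition of $\mathbb R^d$ proves the first bound for $h\le1$.

For $h>1$ use unit cubes, and put $T_n=n^{1/\{4(N+d)\}}$. By the decay of $G$, the cubes meeting $\{|y|\le T_n\}$ contribute at most $C\sigma_h+Cn^{-3/4}\log n$. With probability tending to one the other cubes contain no observations. Their contribution through $P$ is $O(n^{-1})$.

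Finally, $P_{n,-i}-P_n$ is $(n-1)^{-1}$ times the difference between $P_n$ and the point mass at $X_i$. For $X_i\in S$, both measures have norm at most $C\bar h^{-d}$. ∎

**A.3. Proof of Lemma 3.** (a) On $\mathcal K$, the form $q_h$ has kernel
$$
\Gamma_h(y,y')-w(y)L_h(y,y')-w(y')L_h(y',y).
$$
This kernel and its $D$-derivative obey the bound in (3.6). Schur's test in $L^2(f_0)$ bounds their operator norms by $C$. Direct integration bounds their squared Hilbert–Schmidt norms by $Ch^{-d}$.

Give $H^d(S)$ the squared norm $\sum_{|\gamma|\le d}h^{2|\gamma|}\int_S|\partial^\gamma\psi|^2$. Point evaluations then have squared dual norm at most $Ch^{-d}$. By Bessel's inequality, the squared dual norms of the functionals $\psi\mapsto\varphi_j(w\psi)$ sum to at most $Ch^{-d}$. By Bessel's inequality and Lemma 1(a), so do the squared norms of the functions $A_h\varphi_j$. The Cauchy–Schwarz inequality now gives $\sum_j|q_h(\varphi_j)|\le Ch^{-d}$.

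(b) The bridge $B$ has the same covariance as $e(X)-P_{\theta_0}$ with $X\sim f_0$. Since $L_h$ is centred, $E\|A_hB\|^2=V(h)$ and $E\,B(wA_hB)=\tau(h)$. Hence $EQ_0=V$. The lower bound on $V$ is in Lemma 1.

For the C-version, $L_h(x,x)=f_0(x)u(x)^TJ^{-1}u(x)$. For the U-version one adds $\lim_{|y|\to\infty}L_h(x,y)$, which is bounded by Lemma 1(a). The matrix $J$ has norm at most $Ch^d$, and $|u(x)|\ge c$ on $S$. Thus $\tau(h)\ge ch^{-d}-C$.

(c) Put $W(h)=q_h(B^\rho)-Eq_h(B^\rho)$. Multiplying the coordinates by the $\rho_j$ increases neither the operator norm nor the Hilbert–Schmidt norm of a form. Diagonalization therefore gives
$$
Ee^{z|W(h)|}+Ee^{z|DW(h)|}\le4\exp(Cz^2h^{-d}),\qquad0<z\le c.
$$
By (3.7) and Jensen's inequality,
$$
E\exp\Big(\frac z2\sup_{I_j}|W|\Big)\le2\exp(Cz^2e^{jd}).
$$
Apply Markov's inequality with $z$ small in terms of $a$, and sum over the blocks that meet $(0,h]$. ∎
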